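# A Parity Law for the Spectrum of the Distributional Bellman Operator under the Cramér Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional Bellman update acts linearly on differences of return distributions. This action was recently realised on regularised Hilbert spaces to make spectral analysis possible, but its spectrum was not computed. For a finite Markov decision process with $N$ states, we show that the spectrum consists of at most $N$ concentric annuli. Regularisation of any strength adjoins one explicit annulus for each eigenvalue of the transition matrix. In the Cramér geometry we give a formula for the annuli: their radii are described by linear inequalities in the transition probabilities, and each gap is caused by a unique dominant family of cycles. The formula holds for every finite process and almost every reward function if and only if the discount factor is not a root of an integer polynomial with odd coefficient sum. It therefore holds at $\gamma=99/101$ and fails at $\gamma=99/100$. The proof attaches a topological invariant to each spectral gap.

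## 1 Introduction

In distributional reinforcement learning, policy evaluation is a fixed-point problem for the laws of discounted returns (Bellemare et al., 2023). Its basic guarantee concerns the Cramér distance, the $L^2$ distance between cumulative distribution functions (CDFs). One Bellman update contracts this distance by a factor $\sqrt\gamma$ (Rowland et al., 2018). Wang et al. (2026a) emphasise that the update is linear on differences of CDFs. They realise this action on Hilbert spaces $\mathcal H_\epsilon$, whose metrics increase to the Cramér metric as $\epsilon\downarrow0$, and propose these spaces as a setting for spectral analysis.

They do not compute the spectrum, and to our knowledge neither does later work. For expected values the problem is simple: the linear part of the update is $\gamma P$, where $P$ is the transition matrix. For distributions, rewards enter the linear part as translations and the discount enters as a dilation. These operations do not commute. Contraction confines the spectrum to a disc but says nothing about its shape.

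This leaves a basic question. *What is the spectrum of the distributional Bellman operator in the Cramér geometry, and what does regularisation do to it?*

We first translate spectral gaps into invariant splittings for products of matrices. We then identify which splittings can exist. The answer depends on an arithmetic property of the discount. Call $\gamma$ *odd* if it is a root of an integer polynomial with odd coefficient sum, and *even* otherwise. The paper establishes three results.

- **An exact formula.** For even $\gamma$ and almost every reward function, the Cramér spectrum is $\{z:|z|\in\sqrt\gamma\,\Sigma_*\}$. The set $\Sigma_*$ depends only on the transition probabilities, and membership in it is a linear programme (Proposition 10 and Theorem 12).

- **Sharpness of the parity condition.** For odd $\gamma$ and an irreducible aperiodic chain, a positive endpoint $t$ of $\Sigma_*$ is lost unless $t$ or $-t$ is an eigenvalue of $P$. This holds for every reward function (Theorem 13).

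- **The effect of regularisation.** For all rewards, all discounts and all $\epsilon>0$, the spectrum on $\mathcal H_\epsilon$ is the Cramér spectrum together with the annuli $\gamma^{1/2}|\lambda|\le|z|\le\gamma^{-1/2}|\lambda|$, where $\lambda$ runs over the eigenvalues of $P$ (Theorem 4).

Section 2 fixes notation and Section 3 explains the method. Section 4 treats the band structure and regularisation, and Section 5 proves the parity law. Sections 6–8 discuss earlier work and the scope of the results. Longer proofs are in the appendices.

## 2 Preliminaries and Analytical Background

### 2.1 Bellman Dynamics on the Transition Graph

Let $\langle\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma\rangle$ be a finite Markov decision process, with $N=|\mathcal S|$, $\gamma\in(0,1)$ and a fixed policy $\pi$. As in Wang et al. (2026a), the reward is a function $\mathcal R(s,a,s')$.

An *edge* is a triple $e=(s,a,s')$ with $p_e:=\pi(a\mid s)\mathcal P(s'\mid s,a)>0$. Write $e^-=s$, $e^+=s'$ and $r_e=\mathcal R(s,a,s')$. Let $E$ be the set of edges and $E_s$ the set of edges leaving $s$. For $\zeta\in\mathbb C^E$ and $\omega\in\mathbb R$, define $N\times N$ matrices by
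$$
B(\zeta)_{ss'}=\sum_{e^-=s,\ e^+=s'}p_e\zeta_e,\qquad M(\omega)=B\big((e^{i\omega r_e})_{e\in E}\big).
$$
The transition matrix is $P=M(0)$. Its eigenvalues are $\lambda_1,\dots,\lambda_N$.

Consider two state-indexed fields of return distributions, and let $f:\mathbb R\to\mathbb C^N$ be the difference of their characteristic functions. The Bellman update, with reward and successor drawn jointly, replaces $f$ by
$$
(Lf)(\omega)=M(\omega)f(\gamma\omega).
$$
The update on state-action fields composes the same two maps, policy averaging and transition, in the opposite order. It therefore has the same nonzero spectrum.

### 2.2 Cramér Geometry and its Regularisation

In frequency coordinates, $\mathcal H_\epsilon$ is the complex Hilbert space with norm
$$
\|f\|_{\mathcal H_\epsilon}^2=\frac1{2\pi}\int_{\mathbb R}\frac{|f(\omega)|^2}{\omega^2+\epsilon}\,d\omega .
$$
We allow $\epsilon=0$. By Plancherel's identity, $\mathcal H_0$ is isometric to the space $L^2(\mathbb R)$ in which CDF differences live, and its norm gives the Cramér distance. CDF differences include the indicators of bounded intervals, so they span a dense subspace of every $\mathcal H_\epsilon$. Let $L_\epsilon$ denote $L$ acting on $\mathcal H_\epsilon^N$.

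Let $(Dg)(\omega)=\sqrt\gamma\,g(\gamma\omega)$, a unitary operator on $L^2$. Division by $\sqrt{2\pi(\omega^2+\epsilon)}$ makes $L_\epsilon$ unitarily equivalent to $\sqrt\gamma\,W_\epsilon$ on $L^2(\mathbb R;\mathbb C^N)$, where
$$
W_\epsilon=w_\epsilon MD,\qquad w_\epsilon(\omega)=\Big(\frac{\omega^2+\gamma^{-2}\epsilon}{\omega^2+\epsilon}\Big)^{1/2},\qquad w_0\equiv1. \tag{1}
$$
In particular $L_0$ is bounded, despite the singular weight $\omega^{-2}$. Explicitly,
$$
(W_0g)_s=\sum_{e\in E_s}p_eU_eg_{e^+},\qquad U_e=e^{i\omega r_e}D, \tag{2}
$$
and each $U_e$ is unitary. We write $\rho$ for the spectral radius and set
$$
\Sigma_\epsilon=\{|z|:z\in\operatorname{spec}W_\epsilon\}.
$$
By (2), $W_0$ does not increase $\max_s\|g_s\|$. Hence $\Sigma_0\subset[0,1]$.

## 3 Methodological Framework

The argument has three stages.

1. *From gaps to splittings.* A circle that misses the spectrum produces a continuous splitting of $\mathbb C^N$ over the frequency line. Comparing its rank at zero and at high frequency determines the effect of regularisation.

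2. *From splittings to signs.* For even $\gamma$ and generic rewards, a compactification of the frequency line contains a fixed point of the dilation for each sign pattern $\sigma\in\{\pm1\}^E$. At a gap of radius $t$, topology forces the sign of $\det(tI-B(\sigma))$ to be multiplicative in $\sigma$, up to a constant.

3. *From signs to cycles.* Multiplicativity forces one family of cycles to dominate the transition graph. Conversely, dominance always produces a gap.

## 4 Spectral Bands and the Hilbert Envelope

### 4.1 Gaps and Invariant Splittings

Let $A:\mathbb R\to\mathbb C^{N\times N}$ be bounded and continuous, and put $A_n(\omega)=A(\omega)A(\gamma\omega)\cdots A(\gamma^{n-1}\omega)$.

**Definition 1 (Dichotomy).** A *dichotomy for $A$ at $t>0$* is a bounded continuous field $Q$ of idempotent matrices such that, for some $c\ge1$ and $0<t_-<t<t_+$,
$$
\begin{gathered}
Q(\omega)A(\omega)=A(\omega)Q(\gamma\omega),\qquad \|A_n(\omega)(I-Q(\gamma^n\omega))\|\le c\,t_-^n,\\
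|A_n(\omega)Q(\gamma^n\omega)v|\ge c^{-1}t_+^n\,|Q(\gamma^n\omega)v|
\end{gathered} \tag{3}
$$
for all $\omega\in\mathbb R$, $n\ge1$ and $v\in\mathbb C^N$.

The rank of $Q$ is constant. Setting $\omega=0$ shows that $A(0)$ has no eigenvalue of modulus $t$. It also shows that $Q(0)$ is the spectral projection of $A(0)$ for the eigenvalues of modulus greater than $t$.

The next lemma is a version of a classical principle for weighted shifts (Mather, 1968; Antonevich, 1996).

**Lemma 2 (Spectral gaps are dichotomies).** *Let $W=AD$.*

1. *The spectrum of $W$ is invariant under rotations about the origin.*
2. *A number $t>0$ lies outside $\operatorname{spec}W$ if and only if $A$ has a dichotomy at $t$.*
3. *In that case the Riesz projection for $\{|z|>t\}$ is multiplication by a dichotomy $Q$. This $Q$ is a uniform limit of polynomials in the matrices $A(\gamma^j\omega)$ and $A(\gamma^j\omega)^*$, $j\in\mathbb Z$. If $A(-\omega)=\overline{A(\omega)}$, then $Q(-\omega)=\overline{Q(\omega)}$.*

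*Proof.* See Appendix A.1. ∎

**Proposition 3 (Band structure).** *For every $\epsilon\ge0$,*
$$
\operatorname{spec}L_\epsilon=\{z:|z|\in\sqrt\gamma\,\Sigma_\epsilon\},
$$
*and $\Sigma_\epsilon$ is a union of at most $N$ compact intervals, possibly degenerate. Moreover, $|\lambda_j|\in\Sigma_0$ for every $j$.*

*Proof.* The first claim is Lemma 2(1). If $\Sigma_\epsilon$ had more than $N$ components, separating circles would give $N+1$ nonzero Riesz projections with sum $I$. Each would be multiplication by idempotents of constant positive rank. This is impossible, since the ranks sum to $N$.

If $\lambda_j\ne0$, then $M$ has no dichotomy at $|\lambda_j|$. If $\lambda_j=0$, then $M(0)$ is singular, so $W_0$ is not invertible. ∎

### 4.2 The Effect of Regularisation

**Theorem 4 (Spectrum on the Hilbert envelope).** *For every reward function, every $\gamma\in(0,1)$ and every $\epsilon>0$,*
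$$
\Sigma_\epsilon=\Sigma_0\cup\bigcup_{j=1}^N\big[\,|\lambda_j|,\ |\lambda_j|/\gamma\,\big].
$$

*Proof sketch.* The matrix $w_\epsilon M$ equals $P/\gamma$ at zero frequency, and it returns arbitrarily close to $P$ at high frequency. A dichotomy must have the same rank in both regimes. Appendix A.2 makes this precise and shows that it is the only new obstruction. ∎

Since $1$ is an eigenvalue of $P$ and $\Sigma_0\subset[0,1]$, we obtain the following.

**Corollary 5 (Instability of the regularised realisation).** *For $\epsilon>0$, the spectrum of $L_\epsilon$ is independent of $\epsilon$ and contains the annulus $\gamma^{1/2}\le|z|\le\gamma^{-1/2}$. Its spectral radius is $\gamma^{-1/2}$, whereas that of $L_0$ is $\gamma^{1/2}$. In particular, $I-L_\epsilon$ is not invertible, and no equivalent norm makes $L_\epsilon$ non-expansive.*

## 5 Exact Determination of the Cramér Spectrum

### 5.1 Dominant Cycle Families

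A *cycle family* is a set $C\subset E$, possibly empty, that forms vertex-disjoint directed cycles. Loops count as cycles. If a state $s$ lies on $C$, let $e_s$ be the edge of $C$ leaving it.

**Definition 6 (Dominance).** A cycle family $C$ is *dominant at $t\ge0$* if some $u\in(0,\infty)^{\mathcal S}$ satisfies
$$
\begin{aligned}
p_{e_s}u_{e_s^+}&>tu_s+\sum_{e\in E_s\setminus\{e_s\}}p_eu_{e^+} &&\text{for $s$ on $C$},\\
tu_s&>\sum_{e\in E_s}p_eu_{e^+} &&\text{for $s$ off $C$}.
\end{aligned} \tag{4}
$$
Let $\Sigma_*$ be the set of $t\ge0$ at which no cycle family is dominant.

The set $\Sigma_*$ involves neither the rewards nor the discount.

Dominance has a convenient matrix form. Row $s$ of $tI+P$ is a sum of *terms*: a diagonal term of weight $t$, and a term of weight $p_e$ in column $e^+$ for each $e\in E_s$. The family $C$ *selects* the term $e_s$ if $s$ is on $C$, and the diagonal term otherwise. Exactly one term is selected in each row and each column.

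Let $\Delta_C$ be the matrix of selected terms, and let $R_C=tI+P-\Delta_C$. Then (4) reads $R_Cu<\Delta_Cu$. So $C$ is dominant exactly when $\Delta_C$ is invertible and the nonnegative matrix $K_C=\Delta_C^{-1}R_C$ satisfies $\rho(K_C)<1$.

**Proposition 7 (Universal enclosure).** *For all rewards and discounts, $\Sigma_0\subset\Sigma_*$.*

*Proof.* Let $C$ be dominant at $t$. Use (2) to write $t-W_0=\mathbf\Delta-\mathbf R$, where $\mathbf\Delta$ consists of the selected terms. Since the $U_e$ are unitary, $\mathbf\Delta$ is invertible. With $[g]=(\|g_s\|)_s$, we have
$$
[\mathbf\Delta^{-1}\mathbf Rg]\le K_C[g]. \tag{5}
$$
As $\rho(K_C)<1$, a Neumann series inverts $t-W_0$. ∎

The reverse inclusion rests on two lemmas. Put $F_t(\zeta)=\det(tI-B(\zeta))$.

**Lemma 8 (Multiplicative signs force dominance).** *Let $t\ge0$, $C\subset E$ and $\kappa\in\{\pm1\}$. Suppose that for every $\sigma\in\{\pm1\}^E$, the number $F_t(\sigma)$ is nonzero and has sign $\kappa\prod_{e\in C}\sigma_e$. Then $C$ is a cycle family and is dominant at $t$.*

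*Proof.* See Appendix B.1. ∎

Let $\Lambda$ be a countable torsion-free abelian group, and let $G$ be its compact group of characters. Call a function $X$ on $G$ *symmetric* if $X(\bar\chi)=\overline{X(\chi)}$.

**Lemma 9 (Symmetric fields).**

1. *If $\Pi$ is a continuous symmetric field of rank-one idempotent matrices on $G$, there is a continuous, symmetric, nowhere-zero vector field $v$ with $\Pi v=v$.*
2. *If $g:G\to\mathbb C\setminus\{0\}$ is continuous and symmetric, there are $\ell\in\Lambda$ and $\kappa\in\{\pm1\}$ such that $\operatorname{sign}g(\chi)=\kappa\chi(\ell)$ whenever $\chi=\bar\chi$.*

*Proof.* See Appendix B.2. ∎

The next statement makes $\Sigma_*$ computable. Its equivalences adapt the results of Camion and Hoffman (1966) and Levinger and Varga (1966) to graphs with parallel edges.

**Proposition 10 (Description of $\Sigma_*$).** *For $t\ge0$, the following are equivalent.*

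1. *$t\in\Sigma_*$.*
2. *Some $B(\zeta)$ with all $|\zeta_e|=1$ has an eigenvalue of modulus $t$.*
3. *Some nonzero $u\ge0$ satisfies, for every state $s$,*
$$
2\max_{e\in E_s}p_eu_{e^+}-(Pu)_s\ \le\ tu_s\ \le\ (Pu)_s .
$$

*On each component of $(0,\infty)\setminus\Sigma_*$, exactly one family $C$ is dominant. For $t$ in that component, $P$ has exactly $|C|$ eigenvalues of modulus greater than $t$.*

*Proof.* See Appendix B.3. ∎

### 5.2 Even Discount Factors

Recall that $\gamma$ is odd if some $f\in\mathbb Z[x]$ has $f(\gamma)=0$ and $f(1)$ odd. Every transcendental number is even. By Gauss's lemma, a reduced fraction $a/b$ has the parity of $a+b$.

**Assumption 11 (Independence modulo two).** Whenever $\sum_ef_e(\gamma)r_e=0$ with $f_e\in\mathbb Z[x]$, every $f_e(1)$ is even.

For even $\gamma$, this holds whenever the rewards are linearly independent over the countable field $\mathbb Q(\gamma)$. It therefore holds for Lebesgue-almost every reward function.

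**Theorem 12 (Exact spectrum).** *Under Assumption 11, $\Sigma_0=\Sigma_*$.*

*Proof.* By Proposition 7, it suffices to take $t\notin\Sigma_0$ and find a family that is dominant at $t$.

*Compactification.* Let $\Lambda\subset\mathbb R$ be the additive group generated by all $\gamma^jr_e$ with $j\in\mathbb Z$ and $e\in E$. Let $G$ be the character group of $\Lambda$, regarded as a discrete group. The characters $\ell\mapsto e^{i\omega\ell}$ separate the points of $\Lambda$, so they are dense in $G$. On $G$, the dilation $\omega\mapsto\gamma\omega$ becomes $(S\chi)(\ell)=\chi(\gamma\ell)$, and $M$ becomes $M(\chi)=B((\chi(r_e))_e)$.

Suppose $t>0$. By Lemma 2(3), the dichotomy $Q$ is a uniform limit of trigonometric polynomials with frequencies in $\Lambda$. It therefore extends to a continuous symmetric field on $G$. By density, (3) holds on $G$ with $S$ in place of the dilation.

If $t=0$, then $|\det M|$ is bounded below, and we take $Q=I$. In both cases, let $k$ be the rank of $Q$.

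*The invariant of the gap.* Apply Lemma 9(1) to $\Pi=\wedge^kQ$, and define $g$ by
$$
\wedge^kM(\chi)\,v(S\chi)=g(\chi)\,v(\chi).
$$
The matrix $M(\chi)$ maps $\operatorname{ran}Q(S\chi)$ bijectively onto $\operatorname{ran}Q(\chi)$. Hence $g$ is well defined and nowhere zero. It is also continuous and symmetric. Let $\ell$ and $\kappa$ be given by Lemma 9(2).

*Evaluation at sign patterns.* For $\sigma\in\{\pm1\}^E$ and $f_e\in\mathbb Z[x,x^{-1}]$, set
$$
\chi_\sigma\Big(\sum_ef_e(\gamma)r_e\Big)=\prod_e\sigma_e^{f_e(1)}.
$$
Assumption 11 makes this a well-defined character. It satisfies $S\chi_\sigma=\chi_\sigma=\bar\chi_\sigma$ and $M(\chi_\sigma)=B(\sigma)$.

Because $\chi_\sigma$ is a fixed point, $B(\sigma)$ has no eigenvalue of modulus $t$ and exactly $k$ eigenvalues of larger modulus. Their product is $g(\chi_\sigma)$.

Now factor $F_t(\sigma)=\prod_\mu(t-\mu)$ over the eigenvalues of the real matrix $B(\sigma)$. Conjugate pairs contribute positive factors, as do real eigenvalues with $|\mu|<t$. A real eigenvalue with $|\mu|>t$ contributes the sign of $-\mu$. Hence
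$$
\operatorname{sign}F_t(\sigma)=(-1)^k\operatorname{sign}g(\chi_\sigma)=(-1)^k\kappa\,\chi_\sigma(\ell).
$$
Write $\ell=\sum_ef_e(\gamma)r_e$ and let $C=\{e:f_e(1)\text{ is odd}\}$. Then $\chi_\sigma(\ell)=\prod_{e\in C}\sigma_e$, and Lemma 8 shows that $C$ is dominant at $t$. ∎

### 5.3 Odd Discount Factors

**Theorem 13 (Loss of band edges).** *Let $\gamma$ be odd, and let $P$ be irreducible and aperiodic. For every reward function, a boundary point $t>0$ of $\Sigma_*$ belongs to $\Sigma_0$ if and only if $t$ or $-t$ is an eigenvalue of $P$.*

*Proof sketch.* At a band edge, approximate eigenvectors must saturate (5), which prescribes a sign on every edge. An odd polynomial relation is compatible with these signs only if the signed transition matrix is similar to $\pm P$. The full argument is in Appendix B.4. ∎

**Corollary 14 (Parity law).** *Fix $\gamma\in(0,1)$. The identity $\Sigma_0=\Sigma_*$ holds for every finite transition model, every policy and almost every reward function if and only if $\gamma$ is even.*

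*Proof.* Theorem 12 covers even $\gamma$. For odd $\gamma$, take one state with two loops of probabilities $p>q>0$. Proposition 10 gives $\Sigma_*=[p-q,1]$, while Theorem 13 gives $p-q\notin\Sigma_0$ for all rewards. ∎

For rational discounts, the discrepancy can be quantified.

**Proposition 15 (Rational discounts).** *Let $\gamma=a/b$ in lowest terms.*

1. *If the rewards are linearly independent over $\mathbb Q$, then every point of $\Sigma_*$ lies within $4N(4/b)^{1/N}$ of $\Sigma_0$.*
2. *Consider one state with two loops, probabilities $p>q>0$ and distinct rewards. If $a+b$ is odd and $\cos(\pi/a)\ge2pq/(p^2+q^2)$, then*
$$
\Sigma_0=\big[\,|p-qe^{i\pi/(a+b)}|,\ 1\,\big].
$$

*Proof.* See Appendix B.5. ∎

### 5.4 Two Explicit Spectra

**No majority transition.** Suppose that every $p_e\le1/2$. Taking $u=\mathbf 1$ in Proposition 10 gives $\Sigma_*=[0,1]$. Under Assumption 11, the Cramér spectrum is then the whole disc $|z|\le\sqrt\gamma$, however fast the chain mixes.

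**Two states.** Take one action and
$$
P=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad 0<\alpha<\beta,\quad \alpha+\beta<1 .
$$
The empty family is dominant for $t>1$, and the pair of loops is dominant for $t<1-\alpha-\beta$. The first loop alone is dominant when $(1-\alpha-t)(t-1+\beta)>\alpha\beta$. No other family is ever dominant. Thus
$$
\Sigma_*=\big\{t\in[1-\alpha-\beta,\,1]:(1-\alpha-t)(t-1+\beta)\le\alpha\beta\big\}.
$$
This set splits into two bands exactly when $\beta/\alpha>3+2\sqrt2$.

## 6 Related Work

**Contraction and frequency-domain methods.** Farahmand (2019) studies the Bellman equation for characteristic functions. Wang et al. (2026a,b) introduce the spaces $\mathcal H_\epsilon$ and extend the construction to soft policy evaluation. Cai et al. (2026) prove contraction and statistical bounds for a class of frequency weights. Debes and Tuytelaars (2026) show that saturating radial kernels cannot give a contraction for every decision process. This covers the exponential kernel that generates $\mathcal H_\epsilon$, so failure of contraction there is not new. Theorem 4 identifies the entire change in spectrum, for each finite process.

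**Weighted shifts and arithmetic.** The link between annular spectra and dichotomies, and the bound on the number of bands, are classical (Mather, 1968; Sacker and Sell, 1978; Antonevich, 1996). The closest earlier work is that of Zhuravlev and Rossovskii (2021). For a scalar operator formed from a difference of two affine substitutions, they show that the spectral radius depends on the coefficients of the minimal polynomial of the dilation. They also compute it for rational dilations. Arithmetic sensitivity in the scalar case is therefore their discovery, and Proposition 15(2) is an inner-radius counterpart of their formula.

**Matrix dominance and topology.** Camion and Hoffman (1966) and Levinger and Varga (1966) describe singularity and eigenvalues of finite matrices with prescribed moduli. The vertex argument in Lemma 8 is familiar from interval matrices (Rohn, 1989). Lemma 9 adapts two known facts: the triviality of time-reversal symmetric line bundles (Nenciu, 1983; Panati, 2007), and the Bohr–van Kampen factorisation of nonvanishing functions (van Kampen, 1937).

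**Position of these results.** The general theory reduces the spectrum to the existence of dichotomies without locating them. Theorems 12 and 13 locate them for any finite transition graph with generic rewards and even discount, and show that the parity condition is necessary. For transcendental $\gamma$ and rewards independent over $\mathbb Q(\gamma)$, Kronecker's theorem could replace the topological step. For algebraic $\gamma$, only finitely many constant phase patterns occur, so that shortcut is unavailable.

## 7 Discussion

### 7.1 Consequences for Spectral and Perturbation Analysis

The regularised metrics converge to the Cramér metric, but by Corollary 5 the spectra do not converge to the Cramér spectrum. Arguments that invert $I-L$ on the whole space are valid at $\epsilon=0$ and at no positive $\epsilon$.

The spectrum is also unstable in the discount. Suppose the rewards are independent over $\mathbb Q$, and the chain has a band edge that Theorem 13 removes. Even fractions are dense, and $\Sigma_0=\Sigma_*$ at each of them. Hence $\gamma\mapsto\Sigma_0$ is discontinuous in the Hausdorff metric at every odd $\gamma$, and these form a dense set.

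### 7.2 Scope and Outlook

Proposition 3, Theorem 4, Proposition 7 and Theorem 13 hold for all rewards. The exact formula needs Assumption 11, which excludes, for example, equal rewards on two edges. For such rewards we obtain the band structure and the enclosure, but no general formula. At odd discounts we identify which band edges are lost, but compute their displacement only in Proposition 15(2).

All results concern the Hilbert spaces generated by the full Cramér domain. Restrictions to a fixed bounded support, and projected updates, are different operators and may have different spectra.

## 8 Conclusion

The Cramér spectrum of a finite distributional Bellman operator is a finite union of annuli. For generic rewards and an even discount, its gaps correspond exactly to dominant cycle families. For every odd discount, this description fails in some one-state process. Regularisation adjoins annuli determined by the transition matrix and raises the spectral radius from $\gamma^{1/2}$ to $\gamma^{-1/2}$.

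## Appendix A. Proof Details in Section 4

### A.1 Proof of Lemma 2

Let $V_\tau$ be multiplication by $|\omega|^{i\tau}$. Then $V_\tau^{-1}DV_\tau=\gamma^{i\tau}D$, so $V_\tau^{-1}WV_\tau=\gamma^{i\tau}W$. This proves (1).

*From a gap to a dichotomy.* Let $t\notin\operatorname{spec}W$, and let $\mathbf Q$ be the Riesz projection for $\{|z|>t\}$. The operators $W$ and $\gamma^{i\tau}W$ have the same such projection, so $\mathbf Q$ commutes with every $V_\tau$.

The projection lies in the unital $C^*$-algebra generated by $W$. It is therefore a norm limit of finite sums $\sum_kX_kD^k$, where each $X_k$ is a polynomial in the $A(\gamma^j\omega)$ and their adjoints. Averaging the conjugates by $V_\tau$ over $0\le\tau\le2\pi/\log(1/\gamma)$ fixes $\mathbf Q$ and removes the terms with $k\neq0$. Hence
$$
\|\mathbf Q-X_0\|\le\Big\|\mathbf Q-\sum_kX_kD^k\Big\| .
$$
So $\mathbf Q$ is multiplication by a uniform limit $Q$ of such polynomials.

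The first relation in (3) expresses $\mathbf QW=W\mathbf Q$. The spectral radius formula gives
$$
\|W^n(I-\mathbf Q)\|\le c\,t_-^n,\qquad \|W^n\mathbf Qg\|\ge c^{-1}t_+^n\|\mathbf Qg\| .
$$
Since $W^n=A_nD^n$, the pointwise bounds follow by taking $D^ng=v\mathbf 1_J$ and shrinking the interval $J$ to $\omega$.

If $A(-\omega)=\overline{A(\omega)}$, the antiunitary map $g\mapsto\overline{g(-\,\cdot)}$ commutes with $W$. It then commutes with $\mathbf Q$, which gives $Q(-\omega)=\overline{Q(\omega)}$.

*From a dichotomy to a gap.* Multiplication by $Q$ splits $L^2$ into two closed invariant subspaces. On its kernel, $W$ has spectral radius at most $t_-$. The map $A(\omega):\operatorname{ran}Q(\gamma\omega)\to\operatorname{ran}Q(\omega)$ is uniformly bounded below and acts between spaces of equal dimension. So $W$ is invertible on the range, and its inverse there has spectral radius at most $1/t_+$. Hence $t\notin\operatorname{spec}W$. ∎

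### A.2 Proof of Theorem 4

Since $1\le w_\epsilon\le1/\gamma$, the operator $W_\epsilon$ is invertible exactly when $W_0$ is. Together with Proposition 3, this settles $t=0$. Let $t>0$.

*A gap for $W_\epsilon$ is a gap for $W_0$.* Suppose $t\notin\Sigma_\epsilon$. Let $Q_\epsilon$ be the dichotomy of Lemma 2(3), and let $k$ be its rank. Dirichlet's approximation theorem gives $\xi_n\to\infty$ with $e^{i\xi_n\gamma^jr_e}\to1$ for all $j\in\mathbb Z$ and $e\in E$.

Let $X$ be a polynomial in the matrices $(w_\epsilon M)(\gamma^j\omega)$ and their adjoints. Let $X^0$ be the same polynomial with $w_\epsilon$ replaced by $1$. For each $m$, we have $X(\gamma^m(\omega+\xi_n))\to X^0(\gamma^m\omega)$ locally uniformly in $\omega$. By uniform approximation, there is a bounded continuous $Q$ such that
$$
Q_\epsilon(\gamma^m(\omega+\xi_n))\to Q(\gamma^m\omega)\qquad\text{for every }m.
$$
Passing to the limit in (3) shows that $Q$ is a dichotomy for $M$ at $t$, also of rank $k$. Thus $t\notin\Sigma_0$.

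Evaluate both dichotomies at $\omega=0$. Each of $P$ and $P/\gamma$ has $k$ eigenvalues of modulus greater than $t$ and none of modulus $t$. Hence $t$ lies in no interval $[|\lambda_j|,|\lambda_j|/\gamma]$.

*There is no other obstruction.* Suppose $t\notin\Sigma_0$ and $t$ lies in none of these intervals. Let $Q$ be a dichotomy for $M$ at $t$. We show that it is also one for $w_\epsilon M$. Since $w_\epsilon$ is a scalar and $w_\epsilon\ge1$, only the upper bound in (3) needs proof.

Put $Y(\omega)=M(\omega)(I-Q(\gamma\omega))$, so that $Y_n(\omega)=M_n(\omega)(I-Q(\gamma^n\omega))$ for $n\ge1$. The nonzero eigenvalues of $Y(0)$ are among the $\lambda_j$ with $|\lambda_j|<t$. By hypothesis these satisfy $|\lambda_j|<\gamma t$. After increasing $t_-<t$, we may assume $\rho(Y(0))<\gamma t_-$.

Choose an operator norm in which $\|Y(0)\|<\gamma t_-$. By continuity there are $\eta,c'>0$ such that
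$$
\|Y_n(\omega)\|\le c'(\gamma t_-)^n\qquad\text{for }|\omega|\le\eta .
$$

Fix $\omega$ and $n$, and let $m$ be the number of indices $0\le j<n$ with $|\gamma^j\omega|>\eta$. Since $w_\epsilon(\omega)^2\le1+\epsilon/(\gamma\omega)^2$, the product of the first $m$ weights is at most
$$
c''=\prod_{i\ge0}\big(1+\epsilon\gamma^{2i-2}\eta^{-2}\big)^{1/2}<\infty .
$$
Each remaining weight is at most $1/\gamma$. Splitting $Y_n$ after $m$ factors gives
$$
\|Y_n(\omega)\|\prod_{j<n}w_\epsilon(\gamma^j\omega)\le c\,t_-^m\cdot c'(\gamma t_-)^{n-m}\cdot c''\gamma^{-(n-m)}=cc'c''\,t_-^n .
$$
Hence $t\notin\Sigma_\epsilon$. ∎

## Appendix B. Proof Details in Section 5

### B.1 Proof of Lemma 8

Expanding the determinant gives
$$
F_t(\sigma)=\sum_{C'}\pm\, t^{N-|C'|}\prod_{e\in C'}p_e\sigma_e ,
$$
where $C'$ ranges over cycle families. The coefficient of $\prod_{e\in C}\sigma_e$ is the average over $\sigma$ of $F_t(\sigma)\prod_{e\in C}\sigma_e=\kappa|F_t(\sigma)|$. This average is nonzero. So $C$ is a cycle family, and either $t>0$ or $|C|=N$. In both cases $\Delta_C$ is invertible.

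Now attach signs $d_s$ to the diagonal terms as well. Factoring $d_s$ out of row $s$ shows that $\det(t\operatorname{diag}(d)-B(\sigma))$ is nonzero, with sign
$$
\kappa\prod_sd_s\prod_{e\in C}d_{e^-}\sigma_e=\kappa\prod_{s\text{ off }C}d_s\prod_{e\in C}\sigma_e .
$$
This depends only on the signs of the selected terms. Fix those signs so that the selected terms form $\Delta_C$.

The determinant is affine in each remaining variable. It therefore keeps a strict sign as those variables range over $[-1,1]$. In particular, $\det(\Delta_C-xR_C)\ne0$ for $0\le x\le1$. By the Perron–Frobenius theorem, $\rho(K_C)$ is an eigenvalue of $K_C$. Hence $\rho(K_C)<1$. ∎

### B.2 Proof of Lemma 9

*Reduction to a torus.* A continuous symmetric function is a uniform limit of symmetric trigonometric polynomials. Each of these factors through the surjection from $G$ onto the dual of a finitely generated subgroup of $\Lambda$. That dual is a torus $\mathbb R^d/\mathbb Z^d$, on which conjugation is $x\mapsto-x$.

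In (2), a close approximant has no zeros and has the same signs as $g$ at real characters. In (1), take the Riesz projection $\Pi'$ of a close approximant for the disc $|z-1|<1/2$. It is symmetric, has rank one and satisfies $\|\Pi-\Pi'\|<1$. If $v'$ solves the problem for $\Pi'$, then $\Pi v'$ solves it for $\Pi$. So we may assume $G=\mathbb R^d/\mathbb Z^d$.

*Part (1).* We use induction on $d$. For $d=0$, the matrix $\Pi$ is real and has a real nonzero vector in its range.

For $d\ge1$, write $x=(y,\tau)$ with $|\tau|\le1/2$, and let $v_0(y)$ be a solution on $\tau=0$. Choose $n$ so that $\Pi$ changes by less than $1$ in norm when $\tau$ changes by at most $1/n$. Then
$$
\Pi(y,\tau)\,\Pi\big(y,\tfrac{n-1}n\tau\big)\cdots\Pi\big(y,\tfrac1n\tau\big)\,v_0(y)
$$
never vanishes. Its normalisation $w$ is continuous and satisfies $w(-y,-\tau)=\overline{w(y,\tau)}$.

Since $\Pi(y,\frac12)=\Pi(y,-\frac12)$, we have $w(y,\frac12)=h(y)\,w(y,-\frac12)$ with $|h|=1$. Conjugating this identity gives $h(-y)=h(y)$. Lift $h=e^{i\varphi}$ to $\mathbb R^{d-1}$. By uniqueness of lifts, $\varphi$ is even.

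For $m\in\mathbb Z^{d-1}$, the difference $\varphi(y+m)-\varphi(y)$ is constant in $y$ and vanishes at $y=-m/2$. So $\varphi$ is periodic. The field $v(y,\tau)=e^{-i\tau\varphi(y)}w(y,\tau)$ is symmetric and takes equal values at $\tau=\pm\frac12$, as required.

*Part (2).* Let $\kappa=\operatorname{sign}g(0)$, and lift $g=\kappa e^{h}$ to $\mathbb R^d$ with $h(0)$ real. Then $h(-x)=\overline{h(x)}$. There is also $\ell\in\mathbb Z^d$ such that $h(x+m)=h(x)+2\pi i\,\ell\cdot m$ for all $m\in\mathbb Z^d$. Taking $x=-m/2$ gives $\operatorname{Im}h(m/2)=\pi\,\ell\cdot m$. Hence $\operatorname{sign}g(m/2)=\kappa e^{2\pi i\ell\cdot(m/2)}$. The points $m/2$ are exactly the real characters. ∎

### B.3 Proof of Proposition 10

After a common rotation of the $\zeta_e$, statement (2) says that $B(\zeta)v=tv$ for some unimodular $\zeta$ and some $v\ne0$. Complex numbers with prescribed moduli can sum to zero exactly when no modulus exceeds the sum of the others. Applying this to each row, with $u=|v|$ in one direction and $v=u$ in the other, proves (2)⇔(3).

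If some family is dominant at $t$, the proof of Proposition 7 applies with $\zeta_e$ in place of $U_e$. It shows that $F_t$ has no zero on the torus $\{|\zeta_e|=1\}$. Conversely, if $F_t$ has no such zero, Lemma 9(2) with $\Lambda=\mathbb Z^E$ verifies the hypothesis of Lemma 8. This proves (1)⇔(2).

Let $C$ be dominant at $t>0$. Shrinking unselected terms preserves dominance, and hence invertibility. Shrinking all of them to zero shows that $\operatorname{sign}F_t(\sigma)$ is a constant times $\prod_{e\in C}\sigma_e$, which determines $C$. Dominance is an open condition in $t$, so $C$ is constant on each component.

Finally, shrink only the edges outside $C$. No eigenvalue of the deformed transition matrix crosses $|z|=t$. The limiting matrix has $|C|$ nonzero eigenvalues, whose moduli are the geometric means of $p_e$ around the cycles. These exceed $t$ by (4). ∎

### B.4 Proof of Theorem 13

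Sufficiency follows from Proposition 3. For necessity, let $t\in\Sigma_0$ be a positive boundary point of $\Sigma_*$. Some fixed family $C$ is dominant along a sequence tending to $t$, but not at $t$. By continuity, $\rho(K_C)=1$ at $t$.

Put $\sigma_e=-1$ if $e\notin C$ and $e^-$ lies on $C$, and $\sigma_e=1$ otherwise.

*Irreducibility.* We have $I+K_C=\Delta_C^{-1}(tI+P)$. If $K_C$ were reducible, there would be a nonempty proper set $T$ of columns containing the supports of $|T|$ rows of $tI+P$. The diagonal of $tI+P$ is positive, so these rows would be indexed by $T$ itself. This contradicts irreducibility of $P$.

*Saturation.* Since $\Sigma_0\subset\Sigma_*$, the point $t$ lies on the boundary of $\operatorname{spec}W_0$. Hence there are unit vectors $g^n$ with $(t-W_0)g^n\to0$. Along a subsequence, $[g^n]\to u\ne0$, and (5) gives $u\le K_Cu$.

Pairing with the positive left Perron vector of $K_C$ gives $u=K_Cu$, and irreducibility gives $u>0$. The identity $\Delta_Cu=R_Cu$ is equivalent to
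$$
B(\sigma)u=tu. \tag{6}
$$

Put $h_s^n=g_s^n/u_s$. In row $s$, the vectors $tu_sh_s^n$ and $-p_eu_{e^+}U_eh_{e^+}^n$, $e\in E_s$, have sum tending to zero. The limiting length of the selected vector equals the sum of the other limiting lengths. Taking inner products with the selected vector shows that each of the others becomes antiparallel to it. Therefore
$$
U_eh_{e^+}^n-\sigma_eh_{e^-}^n\to0\qquad\text{for every }e\in E. \tag{7}
$$

*Parity.* Consider closed walks $\alpha$ at a fixed state $s_0$, allowing edges to be traversed backwards. Let $\nu(\alpha)$ be the number of forward steps minus the number of backward steps. Let $\sigma(\alpha)$ be the product of the signs along $\alpha$, and $U_\alpha$ the ordered product of the corresponding $U_e^{\pm1}$.

By (7), $(U_\alpha-\sigma(\alpha))h_{s_0}^n\to0$. In particular, $U_\alpha=I$ implies $\sigma(\alpha)=1$. Since $De^{i\omega x}=e^{i\omega\gamma x}D$, each $U_\alpha$ has the form $e^{i\omega x}D^{\nu(\alpha)}$ for some real $x$.

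By aperiodicity, there is a closed walk $\beta$ with $\nu(\beta)=1$. Choose $f(X)=\sum_jc_jX^j\in\mathbb Z[X]$ with $f(\gamma)=0$ and $f(1)$ odd. Suppose $\nu(\alpha)=0$, so that $U_\alpha=e^{i\omega x}$. The walk
$$
\prod_j\beta^j\alpha^{c_j}\beta^{-j}
$$
has operator $e^{i\omega f(\gamma)x}=I$ and sign $\sigma(\alpha)^{f(1)}=\sigma(\alpha)$. Thus $\sigma(\alpha)=1$ whenever $\nu(\alpha)=0$.

It follows that $\sigma(\alpha)=\kappa^{\nu(\alpha)}$ for every closed walk, where $\kappa=\sigma(\beta)$. So the signs $\kappa\sigma_e$ have product $1$ along every closed walk, and $\kappa\sigma_e=d_{e^-}d_{e^+}$ for some signs $d_s$. Hence
$$
B(\sigma)=\kappa\operatorname{diag}(d)\,P\operatorname{diag}(d).
$$
By (6), $\kappa t$ is an eigenvalue of $P$. ∎

### B.5 Proof of Proposition 15

*Part (1).* Put $\delta=4/b$ and $\eta=2\delta^{1/N}$. We may assume $\eta\le1$, since $1\in\Sigma_0$ and $\Sigma_*\subset[0,1]$. Given $t\in\Sigma_*$, choose $\zeta$ as in Proposition 10(2). Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $B(\zeta)$. We use $G$ and $S$ from the proof of Theorem 12.

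The element $\gamma^{j+1}r_e$ has order $b$ modulo the group generated by $r_e,\dots,\gamma^jr_e$. A character of that group therefore extends with $b$ equally spaced choices for its value at $\gamma^{j+1}r_e$. By independence of the rewards, these choices can be made separately for each edge. This gives $\chi\in G$ with
$$
|\chi(\gamma^jr_e)-\zeta_e|\le\delta\qquad\text{for all }e\in E\text{ and }j\ge0 .
$$
Replacing $\chi$ by a limit point of $S^n\chi$, we obtain this bound for all $j\in\mathbb Z$.

Equip $\ell^2(\mathbb Z)^N$ with the norm $\max_s\|v_s\|$, and define $(W_\chi v)(j)=M(S^j\chi)\,v(j+1)$. If $|z|\notin\Sigma_0$, then $z-W_\chi$ is invertible. For $z\neq0$, this follows from the dichotomy on $G$ as in Appendix A.1. For $z=0$, it follows from invertibility of $M$ on $G$.

Let $\mathsf s$ be the shift on $\ell^2(\mathbb Z)$ and put $T=B(\zeta)\mathsf s$. Then $\|T\|\le1$ and $\|W_\chi-T\|\le\delta$. The Cayley–Hamilton theorem and telescoping give
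$$
(z-T)^{-1}=\sum_{k=1}^N\ \prod_{j<k}(T-\mu_j\mathsf s)\prod_{j\le k}(z-\mu_j\mathsf s)^{-1}.
$$
Outside $\Omega=\{z:\min_j\big||z|-|\mu_j|\big|<\eta\}$, this has norm less than $2^N\eta^{-N}=1/\delta$. So every operator on the segment from $T$ to $W_\chi$ has its spectrum in $\Omega$.

The component of $\Omega$ containing the circle $|z|=t$ has radial width at most $2N\eta$. Its Riesz projection is nonzero at $T$ and varies continuously along the segment, so it is nonzero at $W_\chi$. Hence $\operatorname{dist}(t,\Sigma_0)\le2N\eta$.

*Part (2).* By Proposition 3, $\Sigma_0$ is an interval with right endpoint $1$. Its left endpoint is $1/\rho(W_0^{-1})$. After rescaling $\omega$, this equals
$$
\lim_{n\to\infty}\ \inf_\omega\ \prod_{j<n}|p+qe^{i\gamma^j\omega}|^{1/n}.
$$
Let $\delta_j$ be the distance from $\gamma^j\omega$ to $\pi+2\pi\mathbb Z$. The logarithm of the $j$th modulus is $\varphi(\delta_j)$, where $\varphi(\delta)=\log|p-qe^{i\delta}|$.

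The function $\varphi$ increases on $[0,\pi]$. Its second derivative has the sign of $(p^2+q^2)\cos\delta-2pq$, so it is convex on $[0,\pi/a]$.

Since $a\gamma^j\omega=b\gamma^{j+1}\omega$ and $a+b$ is odd, we have $a\delta_j+b\delta_{j+1}\ge\pi$. This inequality survives truncating each $\delta_j$ at $\pi/a$. Monotonicity and convexity then give
$$
\frac{a\varphi(\delta_j)+b\varphi(\delta_{j+1})}{a+b}\ge\varphi\Big(\frac\pi{a+b}\Big).
$$
Summing over $j$ proves the lower bound for the left endpoint.

For equality, put $\theta=\pi-\pi/(a+b)$, so that $(a+b)\theta\in2\pi\mathbb Z$. Choose an integer $m$ with $mb^n\equiv1\pmod{a+b}$, and take $\omega=mb^n\theta$. Then $\gamma^j\omega\equiv(-1)^j\theta\pmod{2\pi}$ for $0\le j\le n$, so each of these $\delta_j$ equals $\pi/(a+b)$. ∎
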